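\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\numberwithin{equation}{section}

\title[Identifiability by Exact Decomposition]{Deciding Generic Identifiability of Linear Structural Equation Models by Exact Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear structural equation model is generically identifiable if almost every choice of its edge coefficients can be recovered from the covariance matrix. Drton and Weihs gave a sufficient condition for this property by combining ancestral subsets with Tian's decomposition. We replace their reduction by two that preserve both identifiability and its failure. The first splits an acyclic mixed graph into pieces that refine Tian's components. The second deletes repeated subgraphs attached at a small separator, even when the remaining vertices are not ancestral. Together they decide generic and rational identifiability of every directed edge in time $\cO(n^4)+f(d)n$, where $n$ is the number of vertices and $d$ is the largest treedepth of a piece. Unless $\mathrm{P}=\mathrm{NP}$, treedepth cannot be replaced by treewidth: we show that generic identifiability is coNP-hard on graphs of bounded pathwidth.
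\end{abstract}

\maketitle

\section{Introduction}

In a \emph{linear structural equation model}, a centered random vector $X=(X_1,\dots,X_n)^T$ solves $X=\Lambda^TX+\epsilon$ for a Gaussian error vector $\epsilon$ with covariance matrix $\Omega$. The covariance matrix of $X$ is then
\begin{equation}\label{eq:sigma}
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\end{equation}
A mixed graph $G$ specifies the model. Its directed edges $v\to w$ index the free entries $\lambda_{vw}$ of $\Lambda$, and its bidirected edges $v\bi w$ index the free off-diagonal entries $\omega_{vw}$ of $\Omega$. Generic identifiability asks whether $\Sigma$ determines these entries for almost all of their values.

Most work on this question gives sufficient conditions. \citet{dw} strengthened the half-trek criterion (HTC) of \citet{htc} by passing to an ancestral subgraph and decomposing it as in \citet{tian05}. \citet{chen} applied these operations recursively, and further criteria are due to \citet{weihs} and \citet{acid}. The method of \citet{hms} finds all identifying formulas up to a prescribed degree. When one of these methods fails, the graph may still be identifiable. Complete methods use Gr\"obner bases \citep{gss} or real quantifier elimination, which gives polynomial space and exponential time \citep{dorfler}. Complete polynomial-time methods are known for special classes. These include graphs in which the later siblings of each vertex, in a topological order, are siblings of one another \citep{tian09}, and graphs whose directed part is a tree \citep{gb,vdz}.

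The ancestral reduction of Drton and Weihs loses information, because the discarded vertices may be needed for identification. In this paper we develop reductions that lose none. After the preliminaries of Section~\ref{sec:pre}, Section~\ref{sec:dec} shows that the fibers of an acyclic graph are products of the fibers of certain subgraphs, which we call pieces (Theorem~\ref{thm:product}). Section~\ref{sec:prune} shows that, among isomorphic subgraphs attached at the same $k$ vertices, all but $50k^4$ can be deleted (Theorem~\ref{thm:prune}). This leads to our main result, Theorem~\ref{thm:main}: identifiability of every directed edge can be decided in time $\cO(n^4)$ when the pieces have bounded treedepth. The result covers, for instance, a bounded number of hubs joined in any way to arbitrarily many separate groups of bounded size. It also covers some graphs with large and dense mixed components. To our knowledge, no complete polynomial-time test was known even when $G$ itself has bounded treedepth. Section~\ref{sec:hard} proves hardness for bounded pathwidth, and Section~\ref{sec:conc} concludes.

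\section{Preliminaries}\label{sec:pre}

\subsection{Mixed Graphs}

Let $G=(V,D,B)$ be a mixed graph without loops, with directed edges $D$, bidirected edges $B$ and $|V|=n$. It is \emph{acyclic} if $(V,D)$ has no directed cycle. We write $pa(v)=\{w:w\to v\}$ for the parents of $v$ and $sib(v)=\{w:w\bi v\}$ for its siblings, and take unions for sets of vertices. A set $A$ is \emph{ancestral} if $pa(A)\subset A$. It is \emph{$B$-connected} if the bidirected edges within $A$ connect it.

Our graphs carry a set $K\subset D$ of \emph{marked} edges, whose coefficients are treated as known. The usual problem is the case $K=\varnothing$.

Width parameters refer to the undirected graph underlying all edges. The \emph{treedepth} is the least height, counted in vertices, of a rooted forest on $V$ in which the two ends of every edge lie on a common root-to-leaf path. A depth-first search forest has this property, and its height is less than $2^d$ if the treedepth is $d$. The \emph{pathwidth} is the least $w$ for which there is a sequence of vertex sets of size at most $w+1$ such that every edge lies in one of them and every vertex lies in a nonempty consecutive run of them. Treewidth is at most pathwidth, which is less than treedepth, and none of the three increases on passing to a subgraph. See \citet[Chapter 6]{sparsity}.

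\subsection{Identifiability}

For $\F\in\{\R,\C\}$, a \emph{parameter} is a pair $\theta=(\Lambda,\Omega)$ of matrices over $\F$ with the zero pattern given by $G$, such that $\Omega$ is symmetric and both $I-\Lambda$ and $\Omega$ are invertible. For $\F=\R$ we also require $\Omega$ to be positive definite. We call $\theta$ \emph{regular} if no principal minor of $\Omega$ vanishes, so that all real parameters are regular. Let $\psi(\theta)=(\Sigma,(\lambda_e)_{e\in K})$, with $\Sigma$ as in \eqref{eq:sigma}. The \emph{fiber} $\cF_G(\theta)$ is the set of parameters $\theta'$ with $\psi(\theta')=\psi(\theta)$. Primes always refer to $\theta'$.

\begin{defn}
A \emph{witness} for $e\in D$ is a pair $(\theta,\theta')$ with $\theta'\in\cF_G(\theta)$ and $\lambda'_e\ne\lambda_e$. Its first member $\theta$ is called \emph{ambiguous} for $e$. The edge $e$ is \emph{generically identifiable} if the real ambiguous parameters lie in a proper algebraic subset. It is \emph{rationally identifiable} if $\lambda_e$ is a rational function of $\psi(\theta)$.
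\end{defn}

Since $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$, the graph $G$ is identifiable in either sense exactly when all its directed edges are. The next lemma lets us treat the two notions together.

\begin{lem}\label{lem:open}
Let $\F=\R$ (respectively, $\F=\C$). An edge $e$ fails to be generically (respectively, rationally) identifiable if and only if its set of ambiguous parameters has nonempty Euclidean interior. This remains true if we admit only witnesses with both members regular.
\end{lem}

\begin{proof}
Over $\R$ the set is semialgebraic, so it lies in a proper algebraic subset exactly when it has no interior. Over $\C$, restrict $\psi$ to any nonempty Zariski open set of parameters. The ambiguous set is constructible. An identity $b(\psi)\lambda_e=a(\psi)$ with polynomials $a,b$ and $b\circ\psi\ne0$ confines it to the zero set of $b\circ\psi$. Conversely, if it has no interior, then the projection from the closure of the image of $(\psi,\lambda_e)$ to the closure of the image of $\psi$ is generically injective. In characteristic zero such a map is birational.
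\end{proof}

From now on, a statement about \emph{identifiable} edges holds for each of the two notions, and its proof uses the corresponding field. We identify $\C$ with $\R^2$ when we use the following facts \citep{bcr}. The first-order theory of the reals is decidable. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on an open set is smooth on a dense open subset.

\subsection{Prior Work on Decomposition}

For $A\subset V$, let $G\langle A\rangle$ have the vertices $A\cup pa(A)$, the directed edges with head in $A$, and the bidirected edges within $A$. If $A$ is ancestral, this is the induced subgraph. If $A$ is a connected component of $(V,B)$, it is called a \emph{mixed component}.

\begin{thm}[\citealp{dw,tian05}]\label{thm:old}
Let $G$ be acyclic and unmarked, and let $e$ be a directed edge with head in $A$.
\begin{enumerate}[(i)]
\item If $A$ is ancestral and $e$ is identifiable in $G\langle A\rangle$, then $e$ is identifiable in $G$.
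\item If $G\langle A\rangle$ is a mixed component, then $e$ is identifiable in $G\langle A\rangle$ if and only if it is identifiable in $G$.
\end{enumerate}
\end{thm}

Drton and Weihs combine these statements with the HTC in a sufficient test that runs in time $\cO(n^5)$.

\section{Exact Ancestral Decomposition}\label{sec:dec}

Throughout this section $G$ is acyclic. We first isolate the ancestors of a vertex that can obstruct the identification of its incoming edges.

\begin{defn}
A directed path to $v$ is \emph{admissible} if its last edge is unmarked. The \emph{hull} $H(v)$ is the largest $B$-connected set $H\ni v$ such that every vertex of $H\setminus\{v\}$ has an admissible path to $v$ within $H$. We call $v$ \emph{active} if $H(v)\ne\{v\}$.
\end{defn}

Sets with these properties are closed under union, so the hull exists. If $w\in H(v)$, then $H(v)\cup H(w)$ is again such a set for $v$, and hence
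\begin{equation}\label{eq:trans}
w\in H(v)\quad\Longrightarrow\quad H(w)\subset H(v).
\end{equation}
To compute $H(v)$, start from $V$ and alternately discard the vertices that have no admissible path to $v$, or no bidirected path to $v$, within the current set. For $K=\varnothing$ this alternates the two operations of Theorem~\ref{thm:old}, and $H(v)$ is the reachable closure of \citet{ser}. In that case all hulls are singletons exactly when $G$ is globally identifiable \citep{dfs}.

\begin{prop}\label{prop:fiber}
Let $\theta$ be regular. The map $\theta'\mapsto M=(I-\Lambda)^{-1}(I-\Lambda')$ is a bijection from $\cF_G(\theta)$ to the set of matrices $M$ such that
\begin{enumerate}[(a)]
\item $M_{vv}=1$, and $M_{wv}=0$ for $w\notin H(v)$;
\item $[(I-\Lambda)(M-I)]_{pv}=0$ unless $p\to v$ is an unmarked edge;
\item $[M^T\Omega M]_{uv}=0$ whenever $u\ne v$ are not siblings.
\end{enumerate}
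Its inverse is given by
\begin{equation}\label{eq:inv}
\Lambda-\Lambda'=(I-\Lambda)(M-I),\qquad \Omega'=M^T\Omega M.
\end{equation}
\end{prop}

\begin{proof}
A matrix satisfying (a) is unit triangular in a topological order. If it also satisfies (b) and (c), then \eqref{eq:inv} defines a point of the fiber. Conversely, a point of the fiber gives a unit triangular $M$ satisfying \eqref{eq:inv}, (b) and (c). It remains to prove the support condition in (a), which we do by induction along the order.

Let $Z=\{w\ne v:M_{wv}\ne0\}$. If $w\in Z$ has no child in $Z$, then \eqref{eq:inv} gives $\lambda_{wv}-\lambda'_{wv}=M_{wv}\ne0$, so $w\to v$ is an unmarked edge. Hence every vertex of $Z$ has an admissible path to $v$ within $Z\cup\{v\}$. It follows that every vertex other than $v$ in
\[
A=\{v\}\cup\bigcup_{w\in Z}H(w)
\]
has an admissible path to $v$ within $A$.

Let $E$ consist of the vertices of $A$ that have no bidirected path to $v$ within $A$. For $u\in E$, the hull $H(u)$ lies in $A$ by \eqref{eq:trans}, and so in $E$ because it is $B$-connected. By induction, the columns of $M$ indexed by $E$ are supported in $E$. Since no bidirected edge joins $E$ to $A\setminus E$, condition (c) gives
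\[
0=[M^T\Omega M]_{Ev}=M_{EE}^T\,\Omega_{EE}\,M_{Ev}.
\]
Both square matrices are invertible, so $Z\cap E=\varnothing$. Each $H(w)$ with $w\in Z$ is $B$-connected and therefore avoids $E$ as well. Thus $E$ is empty, and $Z\subset A\subset H(v)$.
\end{proof}

This description contains Theorem~\ref{thm:old}(i), because an ancestral set contains the hulls of its vertices.

\begin{cor}
Suppose $H(v)\subset A$ for all $v\in A$. Then every edge that is identifiable in $G\langle A\rangle$ is identifiable in $G$.
\end{cor}

\begin{proof}
The vertices of $A$ have the same hulls in both graphs, and the other vertices of $G\langle A\rangle$ have no parents or siblings there. So the nontrivial conditions (b) and (c) for $G\langle A\rangle$ are among those for $G$. By \eqref{eq:inv}, an open set of regular ambiguous parameters of $G$ restricts to an open set of ambiguous parameters of $G\langle A\rangle$.
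\end{proof}

To obtain a converse we keep all the conditions and sort them into independent groups. For directed trees, \citet{gb} and \citet{vdz} group equations in a related way.

\begin{defn}
Two distinct active vertices $u,v$ \emph{interact} if they are not siblings and $H(u)\cup H(v)$ is $B$-connected. A \emph{class} is a connected component of the interaction graph on the active vertices. For a class $T$, let $H_T=\bigcup_{v\in T}H(v)$. The \emph{piece} $G_T$ has the vertices $H_T\cup pa(H_T)\cup sib(H_T)$ and all edges of $G$ with an arrowhead in $H_T$. A directed edge of $G_T$ is marked if it is marked in $G$ or its head is not in $T$.
\end{defn}

Each piece is a subgraph of a mixed component. All its edges meet $H_T$, so its treedepth is at most $|H_T|+1$. We call the coordinates $\lambda_{pw}$ and $\omega_{uw}$ with $w\in H_T$, including the variances $\omega_{ww}$, the \emph{shared coordinates} of $G$ and $G_T$.

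\begin{thm}\label{thm:product}
Let $\theta$ be a regular parameter of $G$. For each class $T$, let $\theta_T$ be a regular parameter of $G_T$ with the same shared coordinates. There is a bijection
\[
\cF_G(\theta)\longrightarrow\prod_T\cF_{G_T}(\theta_T)
\]
whose component for $T$ preserves the coefficients of all edges into $T$. An edge $p\to v$ is identifiable in $G$ if and only if $v$ is inactive or the edge is identifiable in $G_T$ for the class $T\ni v$.
\end{thm}

\begin{proof}
In $G_T$, the vertices of $T$ have the same hulls as in $G$, and all other vertices are inactive. We compare the systems of Proposition~\ref{prop:fiber}, assuming (a). Condition (b) is trivial for an inactive column. For $v\in T$ it involves only column $v$ and shared coordinates, and it is the same in both graphs. Condition (c) reads
\[
\sum_{a\in H(u)}\sum_{b\in H(v)}M_{au}\,\omega_{ab}\,M_{bv}=0.
\]
It is trivial for two inactive vertices. So let $v\in T$, and let $u\ne v$ not be a sibling of $v$. There are three cases.

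If $u\in T$, the equation is the same in $G$ and $G_T$. If $u$ is inactive in $G$, the equation is $\sum_{b\in H(v)}\omega_{ub}M_{bv}=0$. It is the same in both graphs when $u$ belongs to $G_T$, and it is trivial otherwise. If $u$ lies in another class, then $H(u)$ and $H(v)$ are disjoint and no bidirected edge joins them. The equation is then trivial in $G$, and also in $G_T$ if $u$ occurs there.

The system for $G$ is therefore the union of the systems for the pieces, and these have disjoint sets of unknowns. This gives the bijection. By \eqref{eq:inv}, the coefficient $\lambda'_{pv}$ is determined by column $v$ of $M$ and the shared coordinates.

Consequently, ambiguity of a regular parameter for an edge into $T$ is the same condition on the shared coordinates in both graphs. Projection to these coordinates is an open map. For either graph, the image of the regular parameters is the set on which $\Omega_{H_TH_T}$ is positive definite (over $\R$) or has no vanishing principal minor (over $\C$), because the remaining variances can be taken large. Lemma~\ref{lem:open} now gives the last assertion.
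\end{proof}

\begin{exmp}
Take any number of copies of the graph with edges $s_i\to t_i$ and $s_i\bi t_j$ for all $i,j\in\{1,2,3\}$. Add arbitrary bidirected edges between $t$-vertices of different copies. Add also an arbitrary directed acyclic graph, with arbitrary directed edges from it to the $t$-vertices. The mixed components can have unbounded treewidth. However, $H(t_i)=\{s_i,t_i\}$, and each copy gives one class. So every piece has treedepth at most $7$. With $m_i=M_{s_it_i}$, the equations of a piece are
\[
\omega_{s_it_j}m_i+\omega_{s_jt_i}m_j=0,\qquad 1\le i<j\le3.
\]
Their determinant is a nonzero polynomial, so the graph is rationally identifiable.

The HTC does not show this, however often the operations of Theorem~\ref{thm:old} are applied. To solve for $t_i$ it needs a half-trek to $s_i$ from outside $\{t_i\}\cup sib(t_i)$, and only another vertex $t_j$ of the same copy has one. Because of the half-trek $t_i\bi s_j\to t_j$, the vertex $t_j$ would have to be solved first.
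\end{exmp}

\section{Pruning and a Complete Algorithm}\label{sec:prune}

A piece of small treedepth may still be arbitrarily large. We now show how to shrink it. Directed cycles are allowed in the next theorem.

\begin{defn}
A \emph{branch} at $S\subset V$ is a nonempty set $A\subset V\setminus S$ such that no edge joins $A$ to a vertex outside $A\cup S$. Two branches $A,A'$ are \emph{isomorphic} if a bijection $A\cup S\to A'\cup S$ fixes $S$ pointwise and preserves directed edges, bidirected edges and marks in both directions.
\end{defn}

\begin{thm}\label{thm:prune}
Let $k\ge1$ and $|S|\le k$. Suppose a mixed graph $G$ has more than $50k^4$ disjoint, pairwise isomorphic branches at $S$, and let $G'$ be obtained by deleting one of them. Then a directed edge of $G'$ is identifiable in $G'$ if and only if it is identifiable in $G$.
\end{thm}

The bound depends neither on the size of the branches nor on the rest of $G$. The deleted branch may contain parents of $S$, so $G'$ need not describe a marginal distribution. The theorem resembles bounds on the number of experiments needed to identify a differential equation \citep{sontag,opps}, and one half of its proof is a dimension count in that spirit. Unlike experiments, the branches are correlated and act jointly on $S$. We will compensate for adding or deleting a branch by rescaling the others.

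\subsection{Exchanging Branches}

Let $A_1,\dots,A_m$ be disjoint isomorphic branches at $S$, and let $A_0$ consist of the other vertices outside $S$. Write $G_m$ for the graph as the number $m$ of copies varies. Let $\theta_i$ collect the coordinates of $\theta$ with an index in $A_i$. For $i\ge1$ we regard $\theta_i$ as a point of a common space $\Xi$, the open set on which $\Omega_i:=\Omega_{A_iA_i}$ is positive definite (over $\R$) or invertible (over $\C$). With $W=I-\Lambda$, define the following functions of $\theta_i$:
\begin{align*}
P_i&=W_{A_iA_i}\Omega_i^{-1}W_{A_iA_i}^T, &
R_i&=W_{A_iA_i}\Omega_i^{-1}W_{SA_i}^T,\\
F_i&=W_{A_iS}-W_{A_iA_i}\Omega_i^{-1}\Omega_{A_iS}, &
\Gamma_i&=\begin{pmatrix}W_{SA_i}\\ \Omega_{SA_i}\end{pmatrix}\Omega_i^{-1}
\begin{pmatrix}W_{SA_i}\\ \Omega_{SA_i}\end{pmatrix}^{T}.
\end{align*}
Let $\Gamma^{ab}$, for $a,b\in\{1,2\}$, be the $S\times S$ blocks of $\Gamma=\sum_{i=0}^m\Gamma_i$. Put $N=\Omega_{SS}-\Gamma^{22}$ and $F_S=W_{SS}-\Gamma^{12}$. Then $N$ is the Schur complement of $\operatorname{diag}(\Omega_0,\dots,\Omega_m)$ in $\Omega$. Block inversion in $\Sigma^{-1}=W\Omega^{-1}W^T$ gives
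\begin{equation}\label{eq:blocks}
\begin{aligned}
(\Sigma^{-1})_{A_iA_j}&=\delta_{ij}P_i+F_iN^{-1}F_j^T,\\
(\Sigma^{-1})_{A_iS}&=R_i+F_iN^{-1}F_S^T,\\
(\Sigma^{-1})_{SS}&=\Gamma^{11}+F_SN^{-1}F_S^T.
\end{aligned}
\end{equation}

To a pair $(\theta_i,\theta_i')$ we attach the matrix $Y_i=(R_i\ F_i\ R_i'\ F_i')$ and the \emph{load} $\tau_i=(\Gamma_i,\Gamma_i')$. Loads lie in a real vector space of dimension at most $4k(2k+1)\le12k^2$. For a subspace $U\subset\F^{4|S|}$, we call the pair \emph{$U$-matched} if $P_i=P_i'$, the rows of $Y_i$ lie in $U$, and $\theta_i,\theta'_i$ agree on marked edges.

\emph{Rescaling} a branch by a real weight $w>0$ means multiplying the coefficients of all edges between it and $S$ by $\sqrt w$. This fixes $P_i$, multiplies $R_i$ and $F_i$ by $\sqrt w$, and multiplies $\Gamma_i$ by $w$. If we rescale both members of a $U$-matched pair, it remains $U$-matched and its load is multiplied by $w$.

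\begin{lem}\label{lem:exchange}
Let $(\theta,\theta')$ be a witness in $G_m$, with both members regular, for an edge $e$ that meets none of $A_1,\dots,A_m$. Let $J$ be the set of $i\ge1$ for which the rows of $Y_i$ lie in the span of the rows of the $Y_j$ with $j\ge1$, $j\ne i$. Let $U$ be the span of the rows of the $Y_i$ with $i\in J$. Then the following hold.
\begin{enumerate}[(i)]
\item We have $|J|\ge m-4k$, and the pairs indexed by $J$ are $U$-matched.
\item Replace these pairs by any finite family of $U$-matched pairs in $\Xi^2$ with the same total load. The result is a witness for $e$ in the graph with the new number of branches, provided that $I-\Lambda$ is invertible for its first member.
\end{enumerate}
\end{lem}

\begin{proof}
For each $i\ge1$ outside $J$, choose a row of $Y_i$ that is not in the span in question. The chosen rows are linearly independent, so there are at most $4k$ of them.

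On row vectors $y=(r,f,r',f')$, consider the symmetric bilinear form and the linear map
\begin{align*}
\beta(y,\tilde y)&=fN^{-1}\tilde f^T-f'(N')^{-1}(\tilde f')^T,\\
\alpha(y)&=r+fN^{-1}F_S^T-r'-f'(N')^{-1}(F_S')^T.
\end{align*}
By \eqref{eq:blocks} and $\Sigma=\Sigma'$, the rows of $Y_i$ are $\beta$-orthogonal to those of $Y_j$ for distinct $i,j\ge0$. For $i\in J$ they are therefore also orthogonal to the rows of $Y_i$ itself. The diagonal block then gives $P_i=P_i'$, which proves (i). We have also shown that $U$ is orthogonal to the rows of every $Y_j$, and thus to itself. The second line of \eqref{eq:blocks} shows that $\alpha$ vanishes on $U$.

The replacement in (ii) preserves $\Gamma$ and $\Gamma'$. It therefore preserves $N,N',F_S,F'_S$, and with them $\alpha$ and $\beta$. By the Schur complement criterion, both new error covariance matrices are positive definite (over $\R$) or invertible (over $\C$). The properties of $U$ just established show that all blocks in \eqref{eq:blocks} still agree for the two members. Thus $W\Omega^{-1}W^T=W'(\Omega')^{-1}(W')^T$, and $W'$ is invertible if $W$ is. The marked coefficients agree, and $\lambda_e,\lambda'_e$ have not changed.
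\end{proof}

A single witness says nothing about generic identifiability. In the following proof we must therefore make the exchange in a way that preserves open sets.

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
If the edge $e$ meets one of the branches, absorb that branch into $A_0$. It then suffices to prove the following for $m\ge49k^4$: if $e$ is not identifiable in $G_m$, then it is identifiable in neither $G_{m+1}$ nor $G_{m-1}$. For each of these two graphs we construct a nonempty open set of first members in Lemma~\ref{lem:exchange}(ii). The proviso there removes only a proper algebraic subset, so Lemma~\ref{lem:open} will apply.

By Lemma~\ref{lem:open}, we can choose a witness $(\theta,\theta'(\theta))$ with regular members semialgebraically on a nonempty open set $\cU$. Let $J$ and $U(\theta)$ be as in Lemma~\ref{lem:exchange}, and let $L(\theta)$ be the real span of the loads $\tau_i(\theta)$, $i\in J$. After shrinking $\cU$, we may assume that
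\begin{itemize}
\item $\theta'(\theta)$ is smooth, and $J$ and $\dim U(\theta)$ are constant;
\item the loads indexed by a fixed set $J_0\subset J$ form a basis of $L(\theta)$;
\item $g(\theta)=(U(\theta),L(\theta))$ is a submersion onto a submanifold $\mathcal{N}$ of a product of two Grassmannians.
\end{itemize}
The last point follows from the constant rank theorem. A Grassmannian of subspaces of an $r$-dimensional space has dimension at most $r^2/4$ over its ground field. Hence
\begin{equation}\label{eq:counts}
|J|\ge45k^4,\qquad |J_0|\le12k^2,\qquad \dim_\R\mathcal{N}\le8k^2+36k^4\le44k^4.
\end{equation}
Fix $\theta^0\in\cU$.

\emph{Adding a branch.} We claim that $\theta\mapsto(g(\theta),\theta_j)\in\mathcal{N}\times\Xi$ is a submersion at $\theta^0$ for some $j\in J$. Otherwise, for each $j\in J$, some nonzero real linear form in the coordinates of branch $j$ vanishes on the kernel of $dg$ at $\theta^0$. These $|J|$ forms are independent, whereas the kernel has codimension $\dim\mathcal{N}<|J|$. This is a contradiction.

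Choose a smooth local section $\sigma$ of this submersion. For $(\theta,\xi)$ near $(\theta^0,\theta^0_j)$, the parameter $\eta=\sigma(g(\theta),\xi)\in\cU$ satisfies $g(\eta)=g(\theta)$ and $\eta_j=\xi$. Put $\xi'=\theta'(\eta)_j$. Then $(\xi,\xi')$ is $U(\theta)$-matched, and its load lies in $L(\theta)$. Write this load as $\sum_{i\in J_0}c_i(\theta,\xi)\tau_i(\theta)$ with smooth functions $c_i$.

For small $\varepsilon>0$, add the pair $(\xi,\xi')$ rescaled by $\varepsilon$, and rescale each pair $i\in J_0$ by $1-\varepsilon c_i(\theta,\xi)$. The total load is unchanged, so Lemma~\ref{lem:exchange} applies. The new first member is obtained from $(\theta,\xi)$ in two steps. The first step rescales the branches in $J_0$. It depends smoothly on $\varepsilon$ and is the identity for $\varepsilon=0$, so it is a local diffeomorphism at $(\theta^0,\theta^0_j)$ for small $\varepsilon$. The second step rescales $\xi$ by the constant $\varepsilon$ and is an invertible linear map. This gives the required open set for $G_{m+1}$.

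\emph{Deleting a branch.} We adapt the proof of Carath\'eodory's theorem for cones. Let $J_1=J\setminus J_0$, and write $\tau_j(\theta)=\sum_{i\in J_0}c_{ij}(\theta)\tau_i(\theta)$ for $j\in J_1$. For $y\in\R^{J_1}$, give each branch $j\in J_1$ the weight $y_j$, and each branch $i\in J_0$ the weight
\[
w_i(\theta,y)=1+\sum_{j\in J_1}c_{ij}(\theta)(1-y_j).
\]
These weights preserve the total load.

Fix $y$ with all $w_i(\theta^0,y)>0$. Let $\Psi_y(\theta)$ be $\theta$ with each branch $i\in J_0$ rescaled by $w_i(\theta,y)$. Let $E_i$ be the derivative at $w=1$ of the curve obtained by rescaling branch $i$ of $\theta^0$ by $w$. Up to composition with an invertible linear map, the differential of $\Psi_y$ at $\theta^0$ is
\[
v\longmapsto v+\sum_{i\in J_0}\frac{dw_i(v)}{w_i}E_i,
\]
where $w_i$ and its differential in $\theta$ are evaluated at $(\theta^0,y)$. The displayed map has determinant $Q(y)/\prod_iw_i$, where
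\[
Q(y)=\det\big(\delta_{il}\,w_i+dw_i(E_l)\big)_{i,l\in J_0}.
\]
The entries of this matrix are affine in $y$. So $\tilde Q(y)=Q(y)\prod_{i\in J_0}w_i(\theta^0,y)$ is a polynomial of degree at most $2|J_0|$. It equals $1$ at $y=(1,\dots,1)$.

Now consider the polyhedron
\[
\Pi=\{y\in\R^{J_1}: y\ge0,\ w_i(\theta^0,y)\ge0\text{ for all }i\in J_0\}.
\]
It has $(1,\dots,1)$ in its interior and contains no line, so it has at least $|J_1|$ facets. They span distinct hyperplanes. The polynomial $\tilde Q$ vanishes identically on at most $2|J_0|$ hyperplanes, and $|J_1|>2|J_0|$ by \eqref{eq:counts}. Hence $\tilde Q$ does not vanish identically on some facet. This facet is not given by an equation $w_i=0$, so it is given by $y_j=0$ for some $j\in J_1$. At a general point $y$ of the facet, all other weights are positive and $Q(y)\ne0$.

For this $y$ and for $\theta$ near $\theta^0$, delete pair $j$ and rescale the other pairs in $J$ by their weights. Lemma~\ref{lem:exchange} applies. The new first member is obtained from $\theta$ by the local diffeomorphism $\Psi_y$, followed by a coordinate projection and a constant rescaling. These maps are open, which gives the required open set for $G_{m-1}$.
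\end{proof}

\begin{rem}
The bound in Theorem~\ref{thm:prune} must grow with $k$. Let $S$ consist of $k$ vertices $s$, each with edges $s\to v$ and $s\bi v$. Add $m$ vertices that have a bidirected edge to every vertex of $S$ and no other edges. Proposition~\ref{prop:fiber} gives $m$ generic linear equations in $k$ unknowns, so this graph is identifiable exactly when $m\ge k$.
\end{rem}

\subsection{The Algorithm}

We apply Theorem~\ref{thm:prune} along a depth-first search tree. Discarding surplus subtrees in this way is a standard method for graphs of bounded treedepth \citep{gh}. The \emph{label} of a vertex records, for each level above it, which edges and marks join it to the vertex at that level on its path to the root. The \emph{type} of a subtree is its isomorphism class as a labeled rooted tree.

\begin{algorithm}[ht]
\caption{A complete test for identifiability.}\label{alg}
\begin{algorithmic}[1]
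\STATE \textbf{Input:} An acyclic mixed graph $G$ with marked edges $K$.
\STATE Compute the hulls, the classes and the pieces.
\STATE Declare all edges into inactive vertices identifiable.
\FOR{each piece $G_T$}
\STATE Compute a depth-first search tree of $G_T$, and let $h$ be its height.
\FOR{each tree vertex $x$, from the lowest level upwards}
\STATE Among the current subtrees at the children of $x$, keep $50h^4$ of each type, or all of them if there are fewer.
\STATE Record for each deleted edge its counterpart in a kept subtree.
\ENDFOR
\STATE Decide all directed edges of the remaining graph by quantifier elimination.
\STATE Give each deleted edge the answer of its counterpart, in reverse order of deletion.
\STATE \textbf{Output} the answers for the edges into $T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every acyclic mixed graph, Algorithm~\ref{alg} determines exactly which directed edges are generically identifiable and which are rationally identifiable. It runs in time $\cO(n^4)+f(d)n$, where $f$ is a computable function and $d$ is the largest treedepth of a piece. For graphs with directed cycles, the same holds with connected components in place of pieces.
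\end{thm}

\begin{proof}
Theorem~\ref{thm:product} reduces the problem to the pieces. Let $S$ be the path from the root to $x$, so that $|S|\le h$. Subtrees of equal type at children of $x$ are isomorphic branches at $S$. By Theorem~\ref{thm:prune}, deleting the surplus ones one at a time preserves the answer for every remaining edge. An automorphism exchanges a deleted subtree with a kept one, so an edge and its counterpart have the same answer. Finally, the condition in Lemma~\ref{lem:open} is a first-order sentence over the reals. This proves correctness.

Computing one hull takes $\cO(n)$ graph searches, each of cost $\cO(n^2)$. The interaction graph and the pieces can then be found in time $\cO(n^3)$. There are at most $n$ pieces. In each of them we number the types level by level, comparing labels and sorted lists of the children's types, in time $\cO(n^3)$.

There are at most $18^h$ labels. If at most $t$ types occur on one level after pruning, then a vertex on the level above keeps at most $50h^4t$ children, and at most $18^h(50h^4+1)^t$ types occur on that level. Since $h<2^d$, the size of the remaining graph is bounded by a computable function of $d$. The same is then true of the cost of quantifier elimination.

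Acyclicity was used only in forming the pieces. Any mixed graph can instead be split into its connected components, along which $\Sigma$ is block diagonal. We then skip lines 2 and 3 and output the answers for all edges.
\end{proof}

\begin{rem}
Marking rationally identifiable edges changes no answer, and it can only shrink the hulls and the pieces. We may therefore take for $K$ the edges certified by the test of \citet{dw}, by that of \citet{acid}, or by any other criterion for rational identifiability. If the criterion certifies all edges, there are no pieces. Otherwise Algorithm~\ref{alg} settles every edge that was left open, and $d$ refers only to the pieces that remain.
\end{rem}

\section{Computational Hardness}\label{sec:hard}

Many algorithms based on separators extend from treedepth to treewidth. The next theorem rules this out here, unless $\mathrm{P}=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
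There is a constant $w$ such that it is coNP-hard to decide whether an unmarked acyclic mixed graph of pathwidth at most $w$ is generically identifiable.
\end{thm}

We encode equations by missing bidirected edges between sinks. \citet{dorfler} used this device to prove hardness of identification at a given matrix $\Sigma$. There the entries of $\Sigma$ can be chosen freely, whereas we must produce exact constants from generic parameters.

The vertices of our graphs are called \emph{columns} and \emph{rows}. Two columns $*$ and $o$ are joined by $*\to o$ and $*\bi o$, and there are no other edges between columns. All other directed edges lead from columns to rows. Let $Z_c$ be the standardized version of $X_c$ for a column $c\ne o$, and let $Z_o$ be the standardized residual of $X_o$ regressed on $X_*$. These variables are orthonormal, and $\epsilon_o$ is a multiple of $Z_o-\gamma Z_*$ for some $\gamma\in\R$. For a row $u$, let $x_u$ be the vector with entries $x_{uc}=\operatorname{Cov}(\epsilon_u,Z_c)$.

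We join rows to columns in the following ways, where $c\notin\{*,o\}$. We treat $*$ and $o$ as one position, and the entries of $x_u$ are zero at positions to which $u$ has no edge.
\[
\begin{array}{lll}
\text{kind of entry}&\text{edges}&\text{shape}\\\hline
\text{fixed at }c&u\bi c&\\
\text{free at }c&u\bi c,\ c\to u&\\
\text{fixed at }o&u\bi o&x_{u*}=0\\
\text{free at }o&u\bi o,\ *\to u,\ o\to u&x_{u*}=0\\
\text{fixed at both $*$ and $o$}&u\bi *,\ u\bi o&\\
\text{tilted}&u\bi *,\ *\to u,\ o\to u&x_{uo}=\gamma x_{u*}
\end{array}
\]
Some pairs of rows will be declared \emph{linked}. Two rows are joined by a bidirected edge exactly when they have entries at a common position and are not linked.

\begin{lem}\label{lem:gram}
The fiber of a real parameter is in bijection with the pairs $(\gamma',x')$ of the prescribed shape that have the same fixed entries as $x$ and satisfy $x'_u\cdot x'_v=x_u\cdot x_v$ for all linked rows $u,v$. The map $\theta\mapsto(\gamma,x)$ is open and onto the set of pairs of the prescribed shape.
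\end{lem}

\begin{proof}
Let $\Lambda'$ vary, and put $\epsilon'=(I-\Lambda')^TX$. Then $\gamma'$ ranges over $\R$, and $\epsilon'_u-\epsilon_u$ ranges over the span of the $Z_c$ with $c\in pa(u)$. Thus the matrices $\Lambda'$ correspond to the pairs $(\gamma',x')$ with $x'_{uc}=x_{uc}$ for $c\notin pa(u)$. The covariance matrix of $\epsilon'$ is always positive definite, so only its zero pattern must be checked.

Missing edges between columns impose no condition. A missing edge $u\bi c$ says that $x'_{uc}=0$ if $c\ne o$, and that $x'_{uo}=\gamma'x'_{u*}$ if $c=o$. The part of $\epsilon_u$ orthogonal to all $Z_c$ does not change. Hence a missing edge between rows says that $x'_u\cdot x'_v=x_u\cdot x_v$, which is vacuous unless the rows are linked.

Finally, $(\gamma,x)$, the matrix $\Lambda$, the scale factors in the $Z_c$ and the row block of $\Omega$ together form coordinates on the parameter space. Positive definiteness is an open condition, and it can always be met by taking the row variances large.
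\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given positive integers $a_1,\dots,a_m$ in binary, it is NP-complete to decide whether $\sum_ia_is_i=0$ for some signs $s_i\in\{\pm1\}$ \citep{karp}. Put
\[
q(\zeta)=4\Big(\sum_ia_i\zeta_i\Big)^2+4\|a\|^2\sum_i(\zeta_i^2-1)^2.
\]
Such signs exist if and only if $q(\zeta)<1$ for some $\zeta\in\R^m$. Indeed, a solution $s$ has $q(s)=0$. Conversely, let $q(\zeta)<1$, and let $s_i$ be a sign nearest to $\zeta_i$. Then $|\zeta_i-s_i|\le|\zeta_i^2-1|$, so the integer $|a\cdot s|$ is at most $|a\cdot\zeta|+\|a\|\|\zeta-s\|<1$. We construct a graph that is generically identifiable exactly when $q\ge1$ everywhere.

\emph{Step 1: a linear circuit.} The circuit has variables $z_{t,j}$, indexed by a time $0\le t\le L$ and one of a bounded number of registers $j$. A \emph{gate} at time $t\ge1$ is an equation of one of two forms. Either $z_{t,j}$ is a possibly empty sum of distinct variables at time $t-1$, or $t$ is odd and $z_{t,1}=\zeta_iz_{t-1,1}$.

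Write $z=z_{0,2}$ and $\ell_i=\sum_{j\le i}a_j\zeta_j$. After stage $i$, the registers hold
\[
z_{0,1},\quad z,\quad \ell_iz,\quad \ell_i^2z,\quad \sum_{j\le i}(\zeta_j^4+1)z,\quad \sum_{j\le i}\zeta_j^2z.
\]
Stage $i$ first computes $\zeta_iz,\dots,\zeta_i^4z$ and $\zeta_i\ell_{i-1}z$ in a bounded number of steps. It then updates the registers, multiplying by integers through doubling and adding. By inserting idle steps, we arrange that all multiplications by $\zeta_i$ occur at times $t$ with the same value of $\lfloor t/b\rfloor$, where $b$ is an even constant.

Let $q_-=8\|a\|^2\sum_i\zeta_i^2$. At the end we compute $(q+q_-)z$ and $q_-z+z_{0,1}$, and two gates set $z_{L,1}$ equal to each of them. Every other variable with $t\ge1$ is the output of exactly one gate. So the circuit has polynomial size, the values at time $0$ determine all others, and its equations are consistent exactly when
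\begin{equation}\label{eq:circuit}
q(\zeta)z_{0,2}=z_{0,1}.
\end{equation}

\emph{Step 2: realizing the circuit.} Introduce columns $e_0=o,e_1,\dots,e_{L+1}$, and a column for each triple $(j,\,t\bmod2,\,\lfloor t/b\rfloor)$. The rows are as follows.
\begin{itemize}
\item The row of the variable $z_{t,j}$ has a fixed entry at its \emph{home} column $(j,\,t\bmod2,\,\lfloor t/b\rfloor)$ and free entries at $e_t$ and $e_{t+1}$.
\item The row of a gate at time $t$ has a fixed entry at its home $e_t$. It has free entries at the homes of its input and output variables, which are distinct columns. It is linked to the rows of these variables.
\item For each $i$, a row $\pi_i$ has fixed entries at the common input home $c$ and the common output home $c'$ of the multiplications by $\zeta_i$. It is linked to these gates.
\item A \emph{hub} row has a fixed entry $h_c$ at every column $c\ne*$. It is linked to all variable rows and to all gates other than multiplications.
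\end{itemize}
We may assume that $\gamma$ and all entries that are not prescribed zeros are nonzero at $\theta$. Let $\Delta$ denote the change in a quantity from $(\gamma,x)$ to $(\gamma',x')$. For a row $u$ with home $c$, put $[u:d]=h_ch_dx_{ud}/x_{uc}$. A link from $u$ to the hub, and a link between a gate $g$ with home $e$ and a variable row $r$ with home $c$, say respectively that
\begin{equation}\label{eq:links}
\sum_{d\text{ free}}\Delta[u:d]=0,\qquad \Delta[r:e]+\Delta[g:c]=0.
\end{equation}
For the row $r$ of $z_{t,j}$ we may thus set $z_{t,j}=\Delta[r:e_{t+1}]=-\Delta[r:e_t]$. For a gate $g$, the value $\Delta[g:c]$ is then minus the input at an input home $c$, and it is the output at the output home. So the link from a sum gate to the hub is exactly the equation of that gate. Likewise, the link from a multiplication gate to $\pi_i$ is its equation, with
\[
\zeta_i=\frac{x_{\pi_ic}\,h_{c'}}{x_{\pi_ic'}\,h_c}.
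\]
These numbers are constant on fibers, and they can be varied independently.

\emph{Step 3: the inputs.} Add two rows $u_1,u_2$, each with a tilted entry and a fixed entry at a new home column of its own. Link them to each other, but not to the hub. Put $y_i=[u_i:o]$ and $\eta=1/\gamma$.

Add four gates $g_1,\dots,g_4$ at time $0$, linked to their input, their output and the hub as in Step 2. The gates $g_1,g_2$ have input $u_1$ and outputs $z_{0,1},z_{0,2}$, respectively. The gates $g_3,g_4$ both have input $u_2$ and output $z_{0,3}$. We modify two of their home entries. That of $g_4$ is fixed at both $*$ and $o$, with ratio $\kappa=x_{g_4*}/x_{g_4o}$. That of $g_2$ is tilted, and we link $g_2$ to a new row whose only entry is fixed at $o$. This link forces $\Delta x_{g_2o}=0$. In particular $\gamma'\ne0$, so $\eta'$ is defined. Gates without inputs set the remaining variables at time $0$ to zero.

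The hub and the variable rows vanish at $*$, so \eqref{eq:links} remains valid for links to them. A tilted row $u$ has $(x_{u*},x_{uo})=(\eta,1)x_{uo}$. Hence the four gates give
\[
z_{0,1}=\Delta y_1,\qquad z_{0,2}=\Delta\big((1+\eta^2)y_1\big),\qquad
\Delta y_2=z_{0,3}=\Delta\big((1+\kappa\eta)y_2\big).
\]
All entries of $x'$ are determined by $(\eta',y_1',y_2')$. Taking account of the link between $u_1$ and $u_2$ and of \eqref{eq:circuit}, we find that the fiber is the set of solutions with $\eta'\ne0$ of
\[
\Delta(\eta y_2)=0,\qquad \Delta\big((1+\eta^2)y_1y_2\big)=0,\qquad
\Delta\big((q(\zeta)(1+\eta^2)-1)y_1\big)=0.
\]
The first two equations determine $y'_1,y'_2$ from $\eta'$, and they show that the nonzero number $(1+\eta^2)y_1/\eta$ does not change. Dividing the third equation by this number, we identify the fiber with the set of nonzero real solutions $\eta'$ of
\[
\varphi(\eta')=\varphi(\eta),\qquad\text{where } \varphi(s)=q(\zeta)s-\frac{s}{1+s^2}.
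\]

The derivative of $\varphi$ is $q(\zeta)-(1-s^2)/(1+s^2)^2$. If $q\ge1$ everywhere, then $\varphi$ is always strictly increasing, and the graph is generically identifiable. Otherwise $0<q(\zeta)<1$ on a nonempty open set. For such $\zeta$, the function $\varphi$ vanishes at $0$ and at $s_0=\sqrt{1/q(\zeta)-1}$, and it is negative in between. All but finitely many $\eta\in(0,s_0)$ therefore share their value with another point of this interval. By Lemma~\ref{lem:gram}, the graph is not generically identifiable.

\emph{Step 4: the pathwidth.} Variables, gates and the columns $e_t$ already have times. Give a column $(j,\,t\bmod 2,\,\lfloor t/b\rfloor)$ the time $b\lfloor t/b\rfloor$, and give $\pi_i$ the time of its two columns. Give all other vertices except the hub the time $0$. Each time is used by a bounded number of vertices. The times of adjacent vertices differ by at most $2b$, because adjacent rows share a position. The sets consisting of the hub and all vertices with times in $[t,t+2b]$ therefore show that the pathwidth is bounded by an absolute constant.
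\end{proof}

\section{Conclusion}\label{sec:conc}

Theorem~\ref{thm:product} turns ancestor decomposition into an equivalence, and Theorem~\ref{thm:prune} gives a second equivalence for certain induced subgraphs that need not be ancestral. Together they yield a complete test, which runs in polynomial time when the pieces have bounded treedepth. By Theorem~\ref{thm:hard}, no such test exists for generic identifiability at bounded pathwidth unless $\mathrm{P}=\mathrm{NP}$.

The pieces are cheap to compute and can be handed to any identification method that accepts known coefficients. The pruning step is at present of theoretical interest only, since our bound on $f$ is a tower of exponentials, and we have not implemented it. It would be useful to know where the optimal number of branches lies between $k$ and $50k^4$. Our hardness proof also relies on the difference between real and complex solutions, so it leaves open the complexity of rational identifiability at bounded pathwidth.

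\end{document}
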